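\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openprob}[theorem]{Open Problem}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\|#1\|}

\title{Leakage-Resilient Stream Ciphers without a Quantum Storage Bound,\\ from Quantum-Secure Pseudorandom Generators}
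\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classical stream ciphers that leak $\ell$ qubits in every round, in the ``only computation leaks'' model. Chen, Chung, Lai, Vadhan and Wu proved security when the adversary's quantum memory is as small as one round of leakage, and asked about general adversaries. We remove the storage bound, and also allow the leakage circuits to act on registers entangled with the adversary's memory. As in their work, the adversary and its leakage circuits are computationally bounded, and we assume a pseudorandom generator secure against quantum advice. Our results are as follows. (1) The Dziembowski--Pietrzak cipher, with affine hashing as its extractor, is secure for $q$ rounds. The reduction has overhead $\poly(q,2^\ell)$, and its loss in advantage is a square root and a factor $q^{O(\ell)}$. (2) A cipher with more memory cells tolerates logarithmically many qubits per round, for any polynomial number of rounds, assuming only a polynomially secure generator. The proofs use no notion of pseudoentropy. They track an operator norm of the distinguisher, which pseudorandom generators almost preserve, and which we show grows by a factor of only $2^{O(\ell)}$, up to an additive error, over arbitrarily many rounds of the first cipher.
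\end{abstract}

\section{Introduction}

A leakage-resilient stream cipher produces pseudorandom output although each of its rounds leaks some adversarially chosen information. The total leakage can be far longer than the secret state, so the state eventually has no true entropy left. Classical security proofs~\cite{DP08,Pie09,JP14} therefore rely on computational entropy, through the Leakage Chain Rule~\cite{DP08,RTTV08} or the Leakage Simulation Lemma~\cite{JP14}.

Chen, Chung, Lai, Vadhan and Wu~\cite{CCLVW17} extended both tools to quantum leakage, provided that the adversary's prior knowledge is classical. An adversary who saves its leaked qubits violates this condition. They consequently obtained a secure cipher only in the bounded-quantum-storage model, and asked for a tool that would give security against a general adversary. This paper provides such a tool.

\subsection{Quantum Leakage-Resilient Stream Ciphers}

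In the ``only computation leaks'' model~\cite{MR04}, the leakage of a round depends on the part of the state read in that round. The cipher of Dziembowski and Pietrzak~\cite{DP08} keeps two keys and reads them alternately. A round applies an extractor to one key, using the previous output as the seed, and expands the result with a pseudorandom generator (PRG). For security parameter $\kappa$ and a polynomially secure PRG, the result of~\cite{CCLVW17} covers adversaries with $O(\log\kappa)$ qubits of memory.

Avidan and Arnon~\cite{AA25} later proved a chain rule for unpredictability entropy with arbitrary quantum side information. They applied it to alternating extraction, with leakage that may be entangled with the side information. In their analysis the sources lose entropy in each round, and a PRG does not replenish this kind of entropy~\cite{AHRA25}. The tension between chain rules and PRGs is also discussed in~\cite{YAKH26}.

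We consider the following attack, which we call \emph{entangled leakage}. In each round the adversary sends a quantum register to a leakage circuit. The register may be entangled with the adversary's memory. The circuit also sees the data read in that round, and returns $\ell$ qubits. The register and the memory are limited only by the adversary's circuit size.

\begin{theorem}[Security of the alternating cipher; informal]\label{thm:intro-main}
Instantiate the Dziembowski--Pietrzak cipher with the extractor $((k_0,k_1),x)\mapsto k_0+k_1x$ over $\mathrm{GF}(2^\kappa)$. Suppose that circuits of size $\poly(s,q,2^\ell)$ with quantum advice have advantage at most $\delta$ against the PRG. Then a size-$s$ adversary with $\ell$ qubits of entangled leakage per round has advantage at most
\[(2q)^{O(\ell)}\big(\sqrt\delta+2^{-\kappa/2}\big)\]
in distinguishing the $q$-th output from uniform.
\end{theorem}

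This cipher is deterministic and has $5\kappa$ bits of state. Over polynomially many rounds it tolerates $\ell=O(1)$ if the PRG is polynomially secure, $\ell=O(\log\kappa)$ if polynomial-size circuits have advantage $\kappa^{-\omega(\log\kappa)}$, and $\ell=\Omega(\kappa/\log\kappa)$ if the PRG is exponentially secure.

With more memory cells, polynomial security is enough for logarithmic leakage. This gives the existence theorem of~\cite{CCLVW17} under the same assumption and without its storage bound.

\begin{theorem}[Logarithmic leakage from polynomial security; informal]\label{thm:intro-tree}
If there is a PRG secure against polynomial-size circuits with quantum advice, then there is a deterministic stream cipher, with polynomially many memory cells, that is secure for any polynomial number of rounds against polynomial-size adversaries with $O(\log\kappa)$ qubits of entangled leakage per round.
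\end{theorem}

To our knowledge, no stream cipher was previously known to withstand continual quantum leakage without a storage bound. Theorem~\ref{thm:intro-main} is weaker than its classical counterpart in two ways: it needs a specific extractor, and it loses $q^{O(\ell)}$ where the classical proof loses $\poly(q,2^\ell)$.

\subsection{Main Techniques}

\paragraph{A norm in place of an entropy.}
Stop the game at some round, and let $a$ and $b$ be the two halves of the secret state. The advantage of the rest of the attack is an observable $M(a,b)$ on the adversary's memory. We arrange these observables in a block matrix $M$ and follow its normalized operator norm $\norm M$ backwards in time. At the last round $\norm M$ is negligible, and at the start it bounds the advantage.

Leaking $\ell$ qubits from one half multiplies $\norm M$ by at most $4^\ell$. Replacing a uniform half by a PRG output hardly increases $\norm M$, because $\norm M^2$ is, up to scaling, the acceptance probability of a circuit that holds a singular vector as advice. The reduction never estimates a probability from one copy of the adversary's state, so the gap-amplification barrier of~\cite{CCLVW17} does not arise.

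These two facts suffice for Theorem~\ref{thm:intro-tree}, where each output is derived through a constant number of PRG calls. For the alternating cipher they only give a loss of $4^{q\ell}$.

\paragraph{Splitting a round.}
Each round acts on $M$ by a map $T$, which never increases the largest norm of a block. We show that extraction lets us write $T=R+E$. The part $E$ shrinks $\norm M$. The part $R$, applied once on each half, gives a matrix in which \emph{every block} has norm at most about $2^{O(\ell)}\norm M$, and no earlier round can amplify such a matrix. Both parts have small quantum circuits, so the security of the PRG still applies to them.

\paragraph{Doubling.}
We cannot split in every round, because each split rescales the circuit for $M$ by $2^{O(\ell)}$, and the PRG error grows with it. We split recursively instead. Suppose that $r$ rounds multiply the norm by at most $D=2^{O(\ell)}$. Then $2r$ rounds multiply it by at most $D^2$, and splitting a constant number of further rounds brings the factor back to $D$. The recursion has depth $\log q$.

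\begin{theorem}[Continual leakage bound; informal]
For the cipher and PRG of Theorem~\ref{thm:intro-main}, let $M$ be an efficient bounded observable of the secret state and the adversary's memory. After $q$ rounds, its expectation has absolute value at most $2^{O(\ell)}\norm M+(2q)^{O(\ell)}\sqrt\delta$.
\end{theorem}

The first term is the bound one would have if the two halves were uniform and only $O(\ell)$ qubits had leaked from each. This statement takes the place of the Leakage Chain Rule.

Several ingredients have a history. Spectral norms are standard for two-source extractors and quantum communication~\cite{CG88,Kre95}, and operator-valued norms were applied to extractors in~\cite{BFS17}. Reductions that test the square of an advantage appear in~\cite{BDK11,DY13}. Our circuits use block encodings~\cite{GSLW19} and the alternating projections of~\cite{MW05}. Writing an operator as a smoothing part plus a small part is in the spirit of quasi-compactness in ergodic theory~\cite{IM50}.

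\section{Preliminaries}

\subsection{Quantum Circuits and Encodings}

Logarithms are in base two, and expectations over finite sets are uniform. Circuits may use arbitrary two-qubit gates, and their size counts both gates and qubits. For a channel $\Phi$ we write $\Phi^*$ for its adjoint. It has the form $\Phi^*(O)=V^\dag(O\otimes I)V$ for an isometry $V$.

A function $G$ is an \emph{$(s,\delta)^*$-secure} PRG if no circuit of size $s$, given an arbitrary advice state, distinguishes its output on a uniform seed from a uniform string with advantage more than $\delta$.

\begin{definition}[Encoding]
An operator $A$ has an \emph{$(h,\sigma)$-encoding} if
\[A=h\,(\bra{0^j}\otimes I)\,W\,(\ket{0^i}\otimes I)\]
for some $i,j$ and some unitary circuit $W$ of size at most $\sigma$. We call $h$ the \emph{scale}. An encoding of a family $(A_u)$ indexed by bit strings is an encoding of $\sum_u\ket u\bra u\otimes A_u$.
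\end{definition}

We use the following standard rules (see~\cite{GSLW19}), which also hold for families.
\begin{itemize}
\item Adjoints preserve scale and size. Products multiply scales and add sizes. The scale can be increased at the cost of one qubit and one gate.
\item The sum or difference of two encoded operators has an $(h_1+h_2,O(\sigma_1+\sigma_2))$-encoding.
\item If $(A_u)$ has an $(h,\sigma)$-encoding, then $\E_uA_u$ has an $(h,O(\sigma))$-encoding: prepare $u$ in uniform superposition, and project it onto that state at the end.
\item If $A$ has a $(1,\sigma)$-encoding, then $I-A^\dag A$ has a $(1,O(\sigma))$-encoding, since it equals
\[(\bra{0^i}\otimes I)\,W^\dag\big((I-\ket{0^j}\bra{0^j})\otimes I\big)W\,(\ket{0^i}\otimes I).\]
\end{itemize}

Let $\cL$ be a register of $\ell\ge1$ qubits. Throughout the paper, $C=4^\ell$. An operator $O$ on $\cL\otimes\cM$ expands over the $C$ Pauli operators on $\cL$ as
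\begin{equation}\label{eq:pauli}
O=\sum_PP\otimes O_P,\qquad O_P=2^{-\ell}\,\Tr_\cL\big((P\otimes I)O\big)=\bra\Omega(P\otimes I)O\ket\Omega,
\end{equation}
where $\ket\Omega$ is maximally entangled between $\cL$ and an auxiliary copy of $\cL$.

\subsection{Stream Ciphers with Entangled Leakage}

The state of a stream cipher is divided into cells, and its initial secret values are uniform and independent. Round $i$ reads a set of cells that depends only on $i$. From their contents it deterministically computes an output $X^{(i)}$ and new contents for some cells.

The $q$-round game is as follows. The adversary starts with an arbitrary advice state, independent of the cipher's state.
\begin{enumerate}
\item For $i=1,\dots,q-1$:
\begin{enumerate}
\item The adversary applies a circuit to everything it holds, and divides the result into a query register $\cQ$ and a memory register $\cM$.
\item The adversary's $i$-th leakage circuit receives $\cQ$ and a copy of the cells that round $i$ reads. It outputs an $\ell$-qubit register $\cL$ and discards everything else.
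\item The cipher executes round $i$. The adversary receives $\cL$ and $X^{(i)}$.
\end{enumerate}
\item The adversary receives either $X^{(q)}$ or a uniform string, and outputs a bit.
\end{enumerate}
The size of the adversary includes its leakage circuits. Its advantage is the absolute difference between its acceptance probabilities in the two cases.

\begin{definition}
A cipher is \emph{$(s,\varepsilon,q,\ell)$-secure against entangled leakage} if, for every $q'\le q$, every adversary of size $s$ has advantage at most $\varepsilon$ in the $q'$-round game.
\end{definition}

Adaptive leakage is included, since $\cQ$ can carry a program for a universal circuit. The game of~\cite{CCLVW17} is the special case where $\cQ$ holds a classical description of a leakage function and at most $\ell$ qubits are stored between rounds. We always take $s$ to be at least $\kappa$ and at least the circuit size of the PRG.

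\section{Tests and Their Norms}

For a finite set $\cA$ and a Hilbert space $\cH$, let $L^p(\cA)$ be the space of functions $\psi:\cA\to\cH$ with norm $\norm\psi_p=(\E_a\norm{\psi(a)}^p)^{1/p}$, and let $\norm\psi_\infty=\max_a\norm{\psi(a)}$. In circuits we identify $\psi\in L^2(\cA)$ with the vector $|\cA|^{-1/2}\sum_a\ket a\otimes\psi(a)$, which has the same norm.

\begin{definition}[Test]
A \emph{test} is a family $M=(M(a;b))_{a\in\cA,b\in\cB}$ of operators on $\cH$, not necessarily Hermitian. We identify it with the linear map
\[(M\psi)(a)=\E_bM(a;b)\,\psi(b).\]
Its norm as a map from $L^p(\cB)$ to $L^r(\cA)$ is $\norm M_{p\to r}$, and $\norm M$ stands for $\norm M_{2\to2}$. Its adjoint is the test $M^\dag(b;a)=M(a;b)^\dag$.
\end{definition}

We need only $p\in\{1,2\}$ and $r\in\{2,\infty\}$. Explicitly,
\[\norm M_{1\to\infty}=\max_{a,b}\norm{M(a;b)},\qquad
\norm M_{1\to2}=\max_b\max_{\norm v=1}\Big(\E_a\norm{M(a;b)v}^2\Big)^{1/2}.\]
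Moreover $\norm M\le\norm M_{1\to\infty}$, $\norm{M^\dag}=\norm M$, and $\norm{M^\dag}_{1\to2}=\norm M_{2\to\infty}$.

Up to normalization, each of the four norms is the operator norm of the block matrix, or the largest operator norm of a block row, a block column or a block. So none of them increases if all entries are tensored with an identity, or multiplied on either side by a fixed contraction. In particular, none increases if we apply to every entry the adjoint of a fixed channel, or the map $O\mapsto O_P$ of~\eqref{eq:pauli}. Evaluating $M$ on constant functions shows that, for every state $\tau$,
\begin{equation}\label{eq:adv}
\Big|\E_{a,b}\Tr\big(M(a;b)\tau\big)\Big|\le\norm M.
\end{equation}

\begin{lemma}[PRGs almost preserve the norm]\label{lem:prg}
There is a constant $c_1$ such that the following holds. Let $M$ have an $(h,\sigma)$-encoding, let $G$ be a $(c_1\sigma,\delta)^*$-secure PRG with outputs in $\cA$, and let $N(y;b)=M(G(y);b)$. Then
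\[\norm N_{p\to2}\le\norm M_{p\to2}+h\sqrt\delta\qquad\text{for }p\in\{1,2\}.\]
\end{lemma}
\begin{proof}
For $p=2$, fix a unit vector $\psi\in L^2(\cB)$ and use it as advice. On input $a$, run the encoding on $\ket a\otimes\psi$. Accept if the ancillas are zero and the $\cB$ register is in the uniform superposition. The acceptance probability is $\norm{(M\psi)(a)}^2/h^2$. The security of $G$ gives $\norm{N\psi}_2^2\le\norm{M\psi}_2^2+h^2\delta$.

For $p=1$, use the advice $\ket b\otimes v$ for a unit vector $v$, and accept if the ancillas are zero. The acceptance probability is $\norm{M(a;b)v}^2/h^2$, so $\E_y\norm{N(y;b)v}^2\le\E_a\norm{M(a;b)v}^2+h^2\delta$.

In both cases, take square roots and maximize over the advice.
\end{proof}

\section{The Continual Leakage Bound}

\subsection{Construction}\label{sec:construction}

Let $\F=\mathrm{GF}(2^\kappa)$. A key is a line $k=(k_0,k_1)\in\cK=\F^2$, and we write $k(x)=k_0+k_1x$. Let $G:\F\to\cK\times\F$ be a PRG. The initial state $(K^{(0)},K^{(1)},X^{(0)})$ is uniform. Round $i$ reads $K^{(i-1)}$ and $X^{(i-1)}$, replaces them by
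\[(K^{(i+1)},X^{(i)})=G\big(K^{(i-1)}(X^{(i-1)})\big),\]
and outputs $X^{(i)}$. This is the extract-then-expand design of~\cite{DP08}, in the form where the PRG produces both the next key and the next seed.

We write the state after round $i$ as $(k;k',x)=(K^{(i)};K^{(i+1)},X^{(i)})$. A round thus maps $(k;k',x)$ to $(k';G(k(x)))$. Tests will have rows indexed by the key $k$ that is read next, and columns indexed by $(k',x)$.

Fix an adversary of size $s$. We give it $X^{(0)}$ as well, and we count the delivery of $X^{(i-1)}$ as the first step of round $i$. Let $\cH_i$ be the adversary's space after round $i$. We may assume that the adversary keeps all its work qubits. Its move in round $i$ is then an isometry $V_x:\cH_{i-1}\to\cQ\otimes\cM$. The leakage circuit is a channel $\Lambda_{k,x}$ from $\cQ$ to $\cL$, and $\cH_i=\cL\otimes\cM$.

For a test $M$ on $\cH_i$, define its \emph{pull-back} through round $i$ by
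\begin{equation}\label{eq:T}
(T_iM)(k;k',x)=V_x^\dag\,(\Lambda^*_{k,x}\otimes\mathrm{id})\Big(M^\dag\big(G(k(x));k'\big)\Big)\,V_x.
\end{equation}
If the entries of $M$ are Hermitian, then $M^\dag(z;k')=M(k';z)$. In that case $T_iM$ is the observable before the round that has the same expectation as $M$ after it. For general tests, the adjoint accounts for the exchange of the two halves. For an interval of rounds $J=\{i,\dots,j\}$, let $T_J=T_iT_{i+1}\cdots T_j$.

Each $T_i$ is additive. Adjoints of channels are contractions, so
\begin{equation}\label{eq:contract}
\norm{T_iM}_{1\to\infty}\le\norm M_{1\to\infty}.
\end{equation}
If $M$ has an $(h,\sigma)$-encoding, then $T_iM$ has an $(h,\sigma+\poly(s))$-encoding: run the round as a unitary circuit, apply the encoding of $M^\dag$, and undo the round. Note that the scale does not change.

\subsection{The Bound}

\begin{theorem}[Continual leakage bound]\label{thm:continual}
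There is a constant $c$ such that the following holds for every adversary of size $s$. Let $J$ be an interval of at most $q$ rounds, and let $M$ be a test at the end of $J$ with an $(h,\sigma)$-encoding. If $G$ is $((\sigma sq2^\ell)^c,\delta)^*$-secure, then
\[\norm{T_JM}\le2^{56\ell}\,\norm M+(2q)^{c\ell}\,h\sqrt\delta.\]
\end{theorem}

We derive the theorem from the following lemma, which is proved in Section~\ref{sec:split}. Recall that $C=4^\ell\ge4$.

\begin{lemma}[Splitting Lemma]\label{lem:split}
The pull-back $T$ through any round can be written as $T=R+E$, with the following properties. If $M$ has an $(h,\sigma)$-encoding and $G$ is $(c_1\sigma,\delta)^*$-secure, then
\begin{align}
\norm{TM},\ \norm{RM}&\le C\big(\norm M+h\sqrt\delta\big),\label{eq:s1}\\
\norm{EM}&\le C^{-5}\big(\norm M+h\sqrt\delta\big),\label{eq:s2}\\
\norm{RM}_{2\to\infty}&\le2C^{13}\big(\norm M+h\sqrt\delta\big),\label{eq:s3}\\
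\norm{RM}_{1\to\infty}&\le2C^{13}\big(\norm M_{2\to\infty}+h\sqrt\delta\big).\label{eq:s4}
\end{align}
Moreover, $RM$ and $EM$ have $(C^{14}h,\,O(\sigma)+\poly(C,s))$-encodings.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:continual}]
All constants hidden in $O(\cdot)$ are absolute. We first treat twenty rounds.

\begin{claim}\label{claim:twenty}
Let $|J|=20$, let $M$ have an $(h,\sigma)$-encoding, and let $G$ be $(s',\delta)^*$-secure for a suitable $s'=O(\sigma)+\poly(C,s)$. Then $T_JM=A+B$, where
\[\norm A_{1\to\infty}\le2C^{27}\norm M+C^{O(1)}h\sqrt\delta,\qquad
\norm B\le C^{-30}\norm M+C^{O(1)}h\sqrt\delta,\]
and $B$ has a $(C^{O(1)}h,\,O(\sigma)+\poly(C,s))$-encoding.
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim:twenty}]
Let $T=R+E$ be the last round of $J$, and let $T'=R'+E'$ be the round before it. Then $T'TM=A_1+B_1$, where
\[A_1=R'RM,\qquad B_1=E'RM+T'EM.\]
Apply~\eqref{eq:s4} to the test $RM$, and then~\eqref{eq:s3} to $M$. Since $4C^{26}\le C^{27}$,
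\[\norm{A_1}_{1\to\infty}\le C^{27}\norm M+C^{O(1)}h\sqrt\delta.\]
By~\eqref{eq:s1} and~\eqref{eq:s2}, and since $2C^{-4}\le C^{-3}$,
\[\norm{B_1}\le C^{-3}\norm M+C^{O(1)}h\sqrt\delta.\]
The test $B_1$ has a $(C^{O(1)}h,\,O(\sigma)+\poly(C,s))$-encoding.

Split the pull-back of $B_1$ through the preceding two rounds in the same way, as $A_2+B_2$, and continue up to $A_{10}+B_{10}$. Let $B=B_{10}$. Let $A$ be the sum of $A_1,\dots,A_{10}$, each pulled back to the start of $J$. By~\eqref{eq:contract}, the coefficient of $\norm M$ in the resulting bound on $\norm A_{1\to\infty}$ is at most $C^{27}\sum_{i\ge0}C^{-3i}\le2C^{27}$. There are only ten steps, so the errors, the scale and the size have the stated form.
\end{proof}

Choose $\pi=\poly(q,C,s)$ that bounds the additive size terms in the claim, and the size added to an encoding by pulling it back through at most $q$ rounds. Let $c_0$ be a large constant. We prove the following statement by induction on $j\ge0$, for all tests and all intervals of at most $q$ rounds.

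\begin{quote}
If $|J|\le2^j$, $M$ has an $(h,\sigma)$-encoding, and $G$ is $(c_0^{j+1}(\sigma+\pi),\delta)^*$-secure, then
\[\norm{T_JM}\le C^{28}\norm M+C^{c_0(j+1)}h\sqrt\delta.\]
\end{quote}

If $|J|\le20$, iterating~\eqref{eq:s1} gives the bound $C^{20}\norm M+20C^{20}h\sqrt\delta$, which suffices.

Otherwise, divide $J$ into consecutive intervals $J_1,J_2,J_3$ with $|J_3|=20$ and $|J_1|,|J_2|\le2^{j-1}$. Write $T_{J_3}M=A+B$ as in the claim. By~\eqref{eq:contract},
\[\norm{T_{J_1}T_{J_2}A}\le\norm A_{1\to\infty}.\]
The tests $B$ and $T_{J_2}B$ have encodings of the same scale $h'=C^{O(1)}h$ and of size $O(\sigma)+2\pi$. For large $c_0$, the security of $G$ therefore allows us to apply the induction hypothesis to both. We get
\[\norm{T_{J_1}T_{J_2}B}\le C^{28}\norm{T_{J_2}B}+C^{c_0j}h'\sqrt\delta
\le C^{56}\norm B+(C^{28}+1)\,C^{c_0j}h'\sqrt\delta.\]
Adding the two contributions,
\[\norm{T_JM}\le(2C^{27}+C^{26})\norm M+C^{c_0j+O(1)}h\sqrt\delta.\]
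We have $2C^{27}+C^{26}\le C^{28}$, and the constant in the last exponent does not depend on $c_0$. This completes the induction. The theorem follows with $j=\lceil\log q\rceil$.
\end{proof}

\subsection{Proof of the Splitting Lemma}\label{sec:split}

\paragraph{Factoring the round.}
Let $N(y;k')=M^\dag(G(y);k')$ for $y\in\F$. Lemma~\ref{lem:prg}, applied to $M^\dag$, gives
\begin{equation}\label{eq:N}
\norm N\le\norm M+h\sqrt\delta,\qquad\norm N_{1\to2}\le\norm M_{2\to\infty}+h\sqrt\delta.
\end{equation}
For each Pauli operator $P$ on $\cL$, define
\[U_P(k,x)=V_x^\dag\big(\Lambda^*_{k,x}(P)\otimes I_\cM\big),\qquad
N_P(y;k')=I_\cQ\otimes N(y;k')_P.\]
Each $U_P(k,x)$ is a contraction, and $\norm{N_P}_{p\to2}\le\norm N_{p\to2}$. By~\eqref{eq:pauli} and~\eqref{eq:T}, we have $TM=\sum_PM^P$, where
\[M^P(k;k',x)=U_P(k,x)\,N_P(k(x);k')\,V_x.\]
As a linear map, $M^P$ factors as $\cU_P\cN_P$ through functions on the plane $\F^2$:
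\[(\cN_P\psi)(x,y)=\E_{k'}N_P(y;k')\,V_x\,\psi(k',x),\qquad
(\cU_P\chi)(k)=\E_xU_P(k,x)\,\chi(x,k(x)).\]
Treating each $x$ separately shows $\norm{\cN_P}\le\norm N$. For every $x$, the value $k(x)$ is uniform when $k$ is, so $\norm{\cU_P}\le1$ by Jensen's inequality. For the same reason, for every column $(k',x)$ and unit vector $v$,
\[\E_k\norm{M^P(k;k',x)v}^2\le\E_y\norm{N_P(y;k')V_xv}^2\le\norm N_{1\to2}^2.\]
Hence
\begin{equation}\label{eq:MP}
\norm{M^P}_{p\to2}\le\norm N_{p\to2}\qquad\text{for }p\in\{1,2\}.
\end{equation}

\paragraph{Smoothing.}
Let $H_P=\cU_P\cU_P^\dag$. This is an operator on $L^2(\cK)$ with $0\le H_P\le I$. The adjoint of $\cU_P$ averages over the lines through a point:
\[(\cU_P^\dag\varphi)(x,y)=\E_{k:\,k(x)=y}U_P(k,x)^\dag\varphi(k).\]
Two lines $k,\tilde k$ with different slopes agree at exactly one point $x^*=x^*(k,\tilde k)$, and distinct parallel lines agree nowhere. Therefore
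\begin{equation}\label{eq:H}
\begin{split}
(H_P\varphi)(k)={}&\E_{\tilde k}\Big[\mathbf 1[\tilde k_1\ne k_1]\;U_P(k,x^*)\,U_P(\tilde k,x^*)^\dag\,\varphi(\tilde k)\Big]\\
&+\E_x\Big[U_P(k,x)\,U_P(k,x)^\dag\Big]\,2^{-\kappa}\varphi(k).
\end{split}
\end{equation}
The first term has norm at most $\norm\varphi_1\le\norm\varphi_2$. So does the second term, up to the same bound $\norm\varphi_2$, because $|\cK|=2^{2\kappa}$ gives $\norm{\varphi(k)}\le2^\kappa\norm\varphi_2$. Thus
\begin{equation}\label{eq:ultra}
\norm{H_P}_{2\to\infty}\le2.
\end{equation}

\paragraph{The splitting.}
Put $t=C^{12}$ and
\[Z_P=I-(I-H_P)^t=H_P\sum_{i=0}^{t-1}(I-H_P)^i.\]
Define
\[RM=\sum_PZ_PM^P,\qquad EM=\sum_P(I-H_P)^t\,\cU_P\,\cN_P.\]
Then $TM=RM+EM$. We have $\norm{Z_P}\le1$, and~\eqref{eq:ultra} gives $\norm{Z_P}_{2\to\infty}\le2t$. By~\eqref{eq:MP},
\[\norm{TM},\ \norm{RM}\le C\norm N,\qquad\norm{RM}_{p\to\infty}\le2tC\,\norm N_{p\to2}.\]
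Together with~\eqref{eq:N}, this proves~\eqref{eq:s1}, \eqref{eq:s3} and~\eqref{eq:s4}. Next,
\[\norm{(I-H_P)^t\,\cU_P}^2=\norm{H_P(I-H_P)^{2t}}\le\max_{0\le u\le1}u(1-u)^{2t}\le\frac1t.\]
So $\norm{EM}\le Ct^{-1/2}\norm N=C^{-5}\norm N$, which proves~\eqref{eq:s2}.

\paragraph{Encodings.}
We treat $P$ as one more index of all the families below. Then a single call to the encoding of $M$ serves every $P$. The entry of $Z_PM^P$ in row $k$ and column $b=(k',x)$ is the composition of three maps.
\begin{enumerate}
\item \emph{The map $v\mapsto M^P(\cdot\,;b)v$ from $\cH_{i-1}$ to $L^2(\cK)$.} The family $U_P(k,x)$ has a $(1,\poly(s))$-encoding, built from the circuits for $V_x$ and $\Lambda_{k,x}$. By the last expression in~\eqref{eq:pauli}, the family $M^P$ then has an $(h,\sigma+\poly(s))$-encoding. Applying it with the row index in uniform superposition encodes this map with scale $h$.
\item \emph{The operator $\sum_{j<t}(I-H_P)^j$ on $L^2(\cK)$.} To encode $\cU_P$ with scale one, start from the registers $(x,y)$ and append $k_1$ in uniform superposition. Replace $y$ by $k_0=y+k_1x$, apply $U_P(k,x)$, and project $x$ onto the uniform superposition. It follows that $I-H_P$ and its powers have scale one. The sum has a $(t,\poly(C,s))$-encoding.
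\item \emph{The map $\varphi\mapsto(H_P\varphi)(k)$ from $L^2(\cK)$ to $\cH_{i-1}$.} We encode each term of~\eqref{eq:H} with scale one. For the first, project the index register $\tilde k$ onto $\tilde k_1\ne k_1$ and compute $x^*$. Apply the two contractions, uncompute $x^*$, and project $\tilde k$ onto the uniform superposition. For the second, project the index register onto $\ket k$, which leaves exactly $2^{-\kappa}\varphi(k)$, and apply the average over $x$. The sum has a $(2,\poly(s))$-encoding.
\end{enumerate}
Here $i$ is the round being split. Averaging over $P$ and multiplying by $C$, we see that $RM$ has a $(2tCh,\,O(\sigma)+\poly(C,s))$-encoding. Finally, $EM=TM-RM$ has scale $(1+2C^{13})h\le C^{14}h$ and size of the same form. This proves Lemma~\ref{lem:split}.\qed

\section{Application to Quantum Leakage-Resilient Cryptography}

\subsection{Security of the Alternating Cipher}

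\begin{theorem}\label{thm:main}
There is a constant $c$ such that, if $G$ is $((sq2^\ell)^c,\delta)^*$-secure, then the cipher of Section~\ref{sec:construction} is $(s,\varepsilon,q,\ell)$-secure against entangled leakage, with
\[\varepsilon=(2q)^{c\ell}\big(\sqrt\delta+2^{-\kappa/2}\big).\]
\end{theorem}
\begin{proof}
The bound increases with $q$, so it suffices to treat the $q$-round game. We prove more: the pair $(K^{(q+1)},X^{(q)})$ is indistinguishable from uniform even if the adversary also receives $K^{(q)}$ in the last step.

Let $(k;k',x)$ be the state after round $q-1$. Let $D(k',x,z)$ be the adversary's acceptance operator on $\cH_{q-1}$ when it receives $k'$, $x$ and the challenge $z\in\cK\times\F$. Its advantage is the absolute value of the expectation of the test
\[M(k;k',x)=D\big(k',x,G(k(x))\big)-\E_zD(k',x,z).\]
This test has Hermitian entries and a $(2,\poly(s))$-encoding.

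We first bound $\norm M$. Put $\bar D(k',x)=\E_yD(k',x,G(y))$. Since $G$ is secure for every advice state, $\norm{\bar D(k',x)-\E_zD(k',x,z)}\le\delta$. Hence $\norm M\le\norm{M'}+\delta$, where
\[M'(k;k',x)=D\big(k',x,G(k(x))\big)-\bar D(k',x).\]
For $\norm\psi_2\le1$ we have $(M'\psi)(k)=\E_x\chi(x,k(x))$, with
\[\chi(x,y)=\E_{k'}\big(D(k',x,G(y))-\bar D(k',x)\big)\psi(k',x).\]
Here $\norm\chi_2\le1$, and $\E_y\chi(x,y)=0$ for every $x$. The values of a uniform line at distinct points are pairwise independent and uniform. So the cross terms vanish, and
\[\E_k\Big\|\E_x\chi(x,k(x))\Big\|^2=2^{-\kappa}\norm\chi_2^2.\]
Therefore $\norm M\le2^{-\kappa/2}+\delta$.

The initial state is uniform and independent of the adversary's advice. By~\eqref{eq:adv}, the advantage is at most $\norm{T_1\cdots T_{q-1}M}$. By Theorem~\ref{thm:continual}, this is at most
\[2^{56\ell}\big(2^{-\kappa/2}+\delta\big)+(2q)^{O(\ell)}\sqrt\delta.\qedhere\]
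\end{proof}

\begin{corollary}
Let $q$ and $s$ be polynomial in $\kappa$. The cipher of Section~\ref{sec:construction} is secure against entangled leakage, with negligible advantage, in each of the following cases. In all of them, distinguishers for $G$ may use quantum advice.
\begin{enumerate}
\item $\ell=O(1)$, and polynomial-size circuits have negligible advantage against $G$.
\item $\ell=O(\log\kappa)$, and polynomial-size circuits have advantage $\kappa^{-\omega(\log\kappa)}$ against $G$.
\item $G$ is $(2^{\gamma\kappa},2^{-\gamma\kappa})^*$-secure for a constant $\gamma>0$, and $\ell\le\gamma'\kappa/\log(2q)$ for a suitable constant $\gamma'>0$ depending only on $\gamma$.
\end{enumerate}
\end{corollary}

\subsection{Logarithmic Leakage from Polynomial Security}

We can avoid the factor $q^{O(\ell)}$ by deriving every output through few PRG calls. Key trees go back to~\cite{GGM86}, and tree constructions were used against classical leakage in~\cite{FKPR10,DP10}. We use two independent forests, and combine their leaves with a two-source extractor in the style of~\cite{CG88}.

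Let $\kappa\ge4$, and let $G:\F\to\F^\kappa$ be a PRG. The cipher has two \emph{sides}. Each is an ordered forest of complete $\kappa$-ary trees, of heights $0,0,1,2,\dots,\kappa$. Initially each root holds an independent uniform seed in its own cell. To \emph{expand} a stored node with seed $a$, we store the $\kappa$ blocks of $G(a)$ in separate cells, one for each child, and erase $a$. Let $a_i$ and $b_i$ be the seeds of the $i$-th leaves of the two sides. Round $i$ does the following.
\begin{enumerate}
\item Output the first $\lfloor\kappa/4\rfloor$ bits of the product $a_ib_i\in\F$, and erase $a_i$ and $b_i$.
\item Work on the first side if $i$ is odd, and on the second if $i$ is even. Expand stored ancestors of leaves $i+1$ and $i+2$ until both leaves are stored.
\end{enumerate}
Both $a_i$ and $b_i$ are stored when round $i$ begins. Each of the first $q$ leaves has depth at most $d=\lceil\log q/\log\kappa\rceil$, and the first $q$ rounds use $O(\kappa(d+1))$ cells.

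\begin{theorem}\label{thm:tree}
There is a constant $c$ such that the following holds for $q\le\kappa^\kappa$. If $G$ is $((sq)^c,\delta)^*$-secure, then the above cipher is $(s,\varepsilon,q,\ell)$-secure against entangled leakage, with
\[\varepsilon=16^{d\ell}\big(2^{-\kappa/4}+4d\sqrt\delta\big).\]
\end{theorem}

For polynomial $q$ the depth $d$ is constant, so this implies Theorem~\ref{thm:intro-tree}.

\begin{proof}
Consider the $q'$-round game, where $q'\le q$. At any time before round $q'$, each side stores exactly one node on the path from a root to leaf $q'$. Call the seeds $a,b$ of these two nodes \emph{active}. We regard all other cells, together with the adversary's registers, as one system $\cH$.

At each point of the game, the signed advantage of the remainder is the expectation of a test $M(a;b)$ on $\cH$. This test has Hermitian entries and a $(2,\poly(s,q))$-encoding. We bound its norm backwards in time. Since $M^\dag$ has the same entries with $a$ and $b$ exchanged, it is enough to analyze operations on the first side.

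\emph{The challenge.} Let $D(z)$ be the acceptance operator for challenge $z$, and let $\hat D(w)=\E_z(-1)^{w\cdot z}D(z)$. Then
\[M(a;b)=\sum_{w\ne0}(-1)^{L_w(ab)}\hat D(w),\]
where each $L_w$ is a nonzero linear functional on $\F$. The matrix $((-1)^{L_w(ab)})_{a,b}$ has orthogonal rows, so as a test it has norm $2^{-\kappa/2}$. There are fewer than $2^{\kappa/4}$ terms, and $\norm{\hat D(w)}\le1$. Hence $\norm M\le2^{-\kappa/4}$.

\emph{Operations that do not read an active seed.} These include the adversary's moves, the earlier outputs, expansions of other nodes, and leakage that sees no active seed. Each is a channel on $\cH$ independent of $(a,b)$, so it does not increase the norm.

\emph{Leakage on an active seed.} A round before $q'$ reads the active seed of at most one side, say $a$. Copy the other cells that it reads into $\cQ$. The leakage is then a channel $\Lambda_a$ from $\cQ$ to $\cL$, and the pulled-back test is
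\[\sum_P\Lambda_a^*(P)\otimes M(a;b)_P.\]
Multiplying each block row by a contraction does not increase the norm. So the norm grows by a factor of at most $C$.

\emph{Expansion of an active seed.} Write the output of $G$ as $(a',u)$, where $a'$ is the new active seed and $u$ lists its siblings. Let $M'(a',u;b)$ be the pull-back of $M(a';b)$ through the channel that stores $u$. For each fixed $u$, this is a test of norm at most $\norm M$. Averaging $\norm{M'(\cdot,u;\cdot)\psi}_2^2$ over $u$ shows $\norm{M'}\le\norm M$. The test before the expansion is $M'(G(a);b)$. By Lemma~\ref{lem:prg}, its norm is at most $\norm M+2\sqrt\delta$.

There are at most $2d$ expansions of active seeds, and every round that leaks on an active seed contains one. So the initial test has norm at most $C^{2d}(2^{-\kappa/4}+4d\sqrt\delta)$. The initial active seeds are uniform and independent of $\cH$, and~\eqref{eq:adv} finishes the proof.
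\end{proof}

Two questions are left by our method.

\begin{openprob}
Can the factor $(2q)^{O(\ell)}$ in Theorem~\ref{thm:main} be replaced by $\poly(q,2^\ell)$?
\end{openprob}

\begin{openprob}
Is Pietrzak's cipher~\cite{Pie09} secure against entangled leakage for every weak pseudorandom function that is secure against quantum advice? Lemma~\ref{lem:split} uses the explicit collision structure of lines, which a general weak pseudorandom function lacks.
\end{openprob}

\end{document}
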